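# Online Allocation and Learning with Many Heterogeneous Strategic Agents: A Law of Demand and the Cost of Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $T$ sequentially arriving items, without money, to strategic agents whose values in $[0,1]$ are independent and follow different, arbitrary, unknown distributions. Our main result concerns shares that are entitlements, so that item counts are unconstrained and items may go unassigned. If $\varepsilon$ is small and every share is at most $\varepsilon^{40}$, an online mechanism with sealed reports limits the gain from lying to $\tilde O_\varepsilon(\sqrt T)$. Up to an error of the same order, it gives every agent a $1-O(\varepsilon)$ fraction of her best affordable utility at one deterministic price. No coalition can improve on this benchmark for all its members. The proof rests on a law of demand that holds for all independent distributions.

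Exact quotas change the answer. With equal quotas and any even $n\ge4$, no mechanism can make both the incentive to lie and the regret against a deterministic price smaller than a constant fraction of an agent's quota. A random price can still be met when quotas are small. In both models, a term linear in $T$ is unavoidable for a fixed number $n\ge100$ of agents with equal shares.

## 1 Introduction

A planner receives one item in each of $T$ rounds and must assign it at once to one of $n$ agents. Agent $i$ has a share $p_i$ of the resource, her values are private, and no money changes hands. Yin, Agrawal and Zeevi [22] showed that the planner need not know the value distribution if all agents have the same one. Their mechanism detects a liar by comparing her reports with everyone else's. They left open the case of different distributions, where this comparison reveals nothing.

With different distributions, the sum of values is not a sensible target, because an agent can rescale her reports undetected. The natural target is Pareto efficiency together with fairness. Fairness alone is easy: the *rank rule* compares each agent's value with her own distribution and serves the agent whose value is most unusually high. But this rule wastes a constant fraction of the attainable utility, however many agents there are.

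For example, let shares be equal. Half of the agents have value $1$ with probability $1/n$ and value $0$ otherwise, and the other half always have value $1$. For large $n$, the rank rule gives an agent of the first kind about $1-1/e\approx0.63$ of the items she values. Serving these agents first raises this to $2(1-e^{-1/2})\approx0.79$, and the others can still receive their full shares. To exploit such differences, the planner must learn the distributions from the agents who stand to gain by distorting them.

Our main contribution is to show that this can be done when shares are small entitlements (Theorem 1). The loss relative to a fair and efficient benchmark tends to zero with the largest share, uniformly over all independent distributions. The exact quotas of [22] rule out the same guarantee (Theorem 2), although they allow it with a random benchmark (Theorem 3).

**Organization.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the algorithm and the results. Sections 5 and 6 give the proof ideas and the proof of Theorem 1. Section 7 discusses limitations, and the appendices contain the remaining proofs.

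## 2 Literature review

With known distributions, linking decisions [15], artificial currencies [9] and promised utilities [4] all achieve asymptotic efficiency. For unknown and different distributions, Dai, Blanchard and Jaillet [8] achieve it using audits of true values. Halpern, Psomas and Zhang [11] obtain approximately efficient mechanisms in an offline model, with a prior-independent guarantee for identical distributions.

Without priors or audits, the closest results give constant factors. Gorokh, Banerjee and Iyer [10] guarantee each agent half of her *ideal utility*, the value of her best $p_iT$ items. Lin, Banerjee, Fikioris and Tardos [17] obtain $1-1/e$ of it in equilibrium. Csóka [7] implements the utilities of the rank rule. He proves that they cannot all be improved by more than a factor $1.283$, or $1.147$ under quotas. For small entitlements, Theorem 1 replaces $1.283$ by $1+O(\varepsilon)$. Those works also provide protection against adversarial agents, which we do not.

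Our benchmark is a pseudo-market in the tradition of Hylland and Zeckhauser [14]. Price taking is approximately optimal in large markets [2], and pricing each agent from the others' reports is an old idea [6, 16]. The obstacle is that equilibrium prices can jump when one report changes. Analyses of repeated auctions with budgets exclude this by a monotonicity assumption [3]. We prove a monotonicity property for every independent profile. The integration by parts in that proof follows Hildenbrand's law of demand [12].

Our prices come from a one-parameter form of Border's theorem, related to the one-dimensional test of [1]. Theorem 3 uses the exponential mechanism [18]; see [20] for an earlier use of it to obtain exact truthfulness. Theorem 4 follows the pattern of Hurwicz's manipulation argument [13].

## 3 Problem formulation

### The offline problem

There are $n\ge2$ agents with shares $p_i>0$ summing to $1$. Let $\bar p=\max_i p_i$. Values $X_{i,t}\sim F_i$ lie in $[0,1]$ and are independent across agents and rounds. We consider two models.

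- In the **entitlement model**, item counts are unconstrained and an item may go unassigned, as in [10, 17].
- In the **quota model**, agent $i$ must receive exactly $p_iT$ items, as in [22]. These numbers are integers.

Write $X_i=v_i(W_i)$, where the *rank* $W_i$ is uniform on $[0,1]$ and $v_i$ is nonincreasing. A *bundle* is a nonincreasing function $x:[0,1]\to[0,1]$, giving the probability of winning at each rank. Put $\Gamma_x(s)=\int_0^s x$. The bundle has *mass* $\Gamma_x(1)$ and utility $V_i(x)=\int v_ix$. In the quota model, agent $i$'s bundles must have mass $p_i$.

By Border's theorem [5, 19], bundles $x_1,\dots,x_n$ are the winning probabilities of some policy, for almost all ranks, if and only if
$$\sum_i\Gamma_{x_i}(s_i)\le1-\prod_i(1-s_i)\qquad\text{for all }s\in[0,1]^n.\tag{1}$$
We call such bundles *feasible*. For any policy, the decreasing rearrangements of its winning probabilities are feasible and give at least the same utilities.

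A *price* is a nonzero, convex, nondecreasing Lipschitz function $c$ on $[0,1]$ with $c(0)=0$. Define
$$\operatorname{cost}_c(x)=\int_0^1\frac{c\big((1-u)x(u)\big)}{1-u}\,du,\qquad \operatorname{val}(c)=\int_0^1\frac{c(y)}y\,dy.$$
A bundle is *affordable* for agent $i$ if $\operatorname{cost}_c(x)\le p_i\operatorname{val}(c)$. Let $\Psi_i(c)$ be her largest affordable utility.

Every price is a nonnegative mixture of the functions $(y-z)^+$ with $z\in[0,1)$. For such a function, the cost and the value are
$$D_z(x)=\sup_{s<1}\big[\Gamma_x(s)+z\ln(1-s)\big],\qquad S(z)=1-z+z\ln z=\max_{0\le w\le 1}\,[1-w+z\ln w].$$

The rank rule gives an agent with share $p$ the bundle $x^p(u)=(1-u)^{1/p-1}$. The next proposition shows that $\Psi(c)$ is a fair and efficient benchmark for *every* price.

**Proposition 1.** Fix a price $c$, in either model.

(a) $\Psi_i(c)\ge V_i(x^{p_i})\ge(1-1/e)\int_0^{p_i}v_i$.

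(b) Let a coalition run any policy on a fraction of the rounds equal to its total share. It cannot give every member more than $\Psi_i(c)$. If the distributions are atomless, it cannot give every member at least $\Psi_i(c)$ and some member more.

*Proof.* We have $\Gamma_{x^p}(s)=p(1-(1-s)^{1/p})\ge(1-1/e)\min(s,p)$ and $D_z(x^p)=pS(z)$. This proves (a).

Let the coalition have share $P$, and put $w=\prod(1-s_i)$ over its members. By (1), its bundles satisfy
$$\sum_i\big[\Gamma_{x_i}(s_i)+z\ln(1-s_i)\big]\le P(1-w)+z\ln w\le PS(z).$$
So their total cost is at most $P\operatorname{val}(c)$. A bundle worth more than $\Psi_i(c)$ exceeds the budget, which proves the first claim in (b).

In the atomless case, the agent's unique favorite bundle is $1$ under entitlements and $\mathbf 1_{[0,p_i]}$ under quotas. It costs at least her budget. Any bundle costing less than the budget can be improved affordably by mixing in this favorite. Hence a bundle worth at least $\Psi_i(c)$ costs at least the budget, which proves the second claim. ∎

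With identical distributions and equal shares, the rank rule is the offline optimum of [22]. In that case $\Psi_i(c)$ is at least their benchmark.

### The online problem: approximate Bayesian incentive compatibility and regret

In each round, the agents send sealed reports and the planner assigns the item. The planner knows nothing about $F=(F_1,\dots,F_n)$. A deviating agent may know $F$. She may adapt to her own values, past allocations, and the bundles, prices and past ranks computed below.

**Definition 1.** A mechanism is *$\alpha$-approximately BIC* if, for every $F$ and $i$, no strategy raises agent $i$'s expected total utility by more than $\alpha_i$ when the others report truthfully.

**Definition 2.** Under truthful reporting, the *individual regret against $c$* is
$$\mathrm{Regret}_i(c)=T\Psi_i(c)-\sum_tX_{i,t}\mathbf 1[i\text{ receives item }t].$$

## 4 Algorithm and main results

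The mechanism has a *pricer*, which turns estimated distributions into feasible bundles, and a *detector*, which tests each agent against her own history. Put $\ell=\ln(nT/\delta)$ and $\Lambda=1+\sqrt{\ln(40nT^3/\delta)}$. A list of $t$ numbers in $[0,1]$ *passes the test* if, for all $s$,
$$\Big|\sqrt{\#\{\text{entries}\le s\}}-\sqrt{ts}\Big|\le\Lambda.$$

**Algorithm 1** (inputs: $\varepsilon$, $\delta$, a pricer, offsets $\lambda_i\ge0$).

1. In each of the first $T_0=\lceil\varepsilon T\rceil$ rounds, nominate agent $i$ with probability $p_i$. Let $\hat v_i$ be the nonincreasing empirical quantile function of her reports.
2. Run the pricer on the inputs $\hat v_i+\lambda_i$. Fix a policy that implements the resulting bundles.
3. In the $t$-th remaining round, let $R_{i,t}$ be the position, from the top, of agent $i$'s report among her $t$ reports in this phase. Break ties by independent random tags. Her *used rank* is uniform on $[(R_{i,t}-1)/t,\,R_{i,t}/t]$, or uniform on $[0,1]$ if she has been flagged. Nominate by applying the policy to the used ranks. Then flag any agent whose list of used ranks fails the test.
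4. In every round, the nominee receives the item. In the quota model, if she is already full in overall round $t$, give the item to an agent $j$ who holds fewer than $p_jt$ items.

The pricer for entitlements simulates an auction with reserve price $1$. Let $1/\varepsilon$ be an integer, and put
$$B=1/\varepsilon,\qquad M=8/\varepsilon^2,\qquad K=64/\varepsilon^{11},\qquad \eta=\varepsilon^5/80.$$
Split agent $i$'s ranks $[0,Mp_i]$ into equal *cells* of width $\varepsilon^2p_i$. Let $a_{il}\in(0,1]$ be the average of her input on cell $l$, divided by its average on the first cell.

A *market* for a set of agents consists of *units* $(i,l,\zeta)$ with $\zeta\in[1-\varepsilon,1]$. These carry the measure $\varepsilon^2p_i\,d\zeta/(\varepsilon\zeta)$. Given multipliers $\beta_i\in[1,K]$, the unit $(i,l,\zeta)$ bids $\beta_ia_{il}\zeta$. Let $N(b)$ be the measure of units bidding above $b$, and define
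$$H(b)=e^{-N(b)}\mathbf 1[b\ge1],\qquad c(y)=\int_0^y\inf\{b\ge1:H(b)\ge y'\}\,dy'.$$
We call $c$ the market's *tariff*. It is convex with slopes in $[1,K]$, and $y=H(b)$ maximizes $by-c(y)$.

A unit with bid $b$ pays $c(H(b))$, which equals $bH(b)-\int_1^bH$ for $b\ge1$. Let $Z_i(\beta)$ be agent $i$'s total payment. The multipliers form an *equilibrium* if $Z_i\le Bp_i$ for all $i$, with equality whenever $\beta_i<K$. Each $Z_i$ is continuous in $\beta$ and vanishes at $\beta_i=1$. So Brouwer's theorem, applied to the projection of $\beta+Bp-Z(\beta)$ onto the cube, gives an equilibrium.

**Algorithm 2** (pricer for entitlements). For each agent $j$:

1. Compute an equilibrium of the market without $j$, with tariff $c_j$ and function $H_j$.
2. Let $\zeta$ be uniform on $[1-\varepsilon,1]$. Her *menu* consists of all arrays $y_l(\zeta)\in[0,1]$ with
$$\sum_l\varepsilon^2p_j\,\mathbb E\big[c_j(y_l(\zeta))/\zeta\big]\le Bp_j.$$
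3. Choose $y\equiv1$ if it is in the menu. Otherwise choose $y_l(\zeta)=H_j(\beta a_{jl}\zeta)$, with $\beta$ exhausting the budget.
4. Her bundle is $(1-\varepsilon)\mathbb E\,y_l(\zeta)$ on cell $l$, and zero beyond the cells.

With this pricer we use the offsets $\lambda_i=16\Lambda\varepsilon^{-42}\sqrt{M/(p_iT_0)}$.

Below, $\gamma>0$ is a sufficiently small absolute constant.

**Theorem 1 (Entitlements).** Let $\varepsilon\le\gamma$ with $1/\varepsilon$ an integer, and let $\bar p\le\varepsilon^{40}$. In the entitlement model, Algorithm 1 with Algorithm 2 is $\alpha$-approximately BIC with
$$\alpha_i=O\big(\varepsilon^{-45}\sqrt{p_iT\ell}+\ell\big).$$
For every $F$ there is a deterministic price $c$ such that, with probability at least $1-\delta$,
$$\mathrm{Regret}_i(c)\le11\varepsilon\,T\Psi_i(c)+\alpha_i\qquad\text{for all }i.$$
The same bound holds in expectation.

Under quotas this guarantee fails at every market size.

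**Theorem 2 (Quotas, deterministic price).** In the quota model with equal shares and even $n\ge4$, no mechanism has both of the following properties:

- It is $(\gamma T/n)$-approximately BIC.
- For every $F$, some deterministic price $c$ satisfies $\mathbb E\,\mathrm{Regret}_i(c)\le\gamma T/n$ for all $i$.

**Theorem 3 (Quotas, random price).** Let $\varepsilon\le1/10$ and
$$\bar p\le\frac{\gamma\varepsilon^2}{\varepsilon^{-1/2}\ln(1/\varepsilon)+\ln(1/\delta)}.$$
In the quota model, Algorithm 1 with the pricer of Appendix C and zero offsets is $\alpha$-approximately BIC with $\alpha_i=O(\sqrt{p_iT\ell/\varepsilon}+\ell)$. It draws a random price $c$ such that, with probability at least $1-\delta$, every $i$ has $\mathrm{Regret}_i(c)\le7\varepsilon T\Psi_i(c)+\alpha_i$.

The linear terms in Theorems 1 and 3 cannot be removed.

**Theorem 4.** In either model, with equal shares and $n\ge100$, no mechanism is $(\gamma T/n^4)$-approximately BIC and also has, for every $F$, a possibly random price $c$ with $\mathbb E\,\mathrm{Regret}_i(c)\le\gamma T/n^4$ for all $i$.

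## 5 Proof ideas

**Proof ideas for Theorem 1.** An agent's menu does not depend on her reports, so she has no reason to mislead the pricer. The difficulty is that different agents face different tariffs.

**Step 1.** Winning probability decays exponentially with the measure of higher bids. This makes payments monotone in the logarithms of the multipliers. Consequently, removing one agent barely moves the tariff (Lemma 1).

**Step 2.** The factor $\zeta$ makes demand Lipschitz in the tariff. The chosen bundles are therefore close to those of one common equilibrium, and a small rescaling makes them feasible (Lemma 2).

**Step 3.** Every menu approximately contains the budget set at one common price (Lemma 3). The detector then limits what an agent can gain by misreporting individual values (Lemma 4).

**Proof ideas for Theorems 2 and 3.** Quotas allow multiple equilibria. We construct a family of instances along which the equilibrium must jump in favor of the agents whose types are changing. Some agent can then trigger the jump by lying. A randomly drawn price avoids this by spreading the jump over many agents.

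## 6 Proof details

Throughout this section, $\varepsilon\le\gamma$ and $\bar p\le\varepsilon^{40}$.

In a market, give a unit with bid $b\ge1$ the *position* $r=N(b)$. Since $N$ is continuous, positions are distributed as Lebesgue measure on $[0,N(1)]$. The unit at position $r$ wins with probability $e^{-r}$, pays $c(e^{-r})$, and bids $\pi(r):=c'(e^{-r})$. The function $\pi$ is nonincreasing and equals $1$ beyond $N(1)$. In equilibrium,
$$\operatorname{val}(c)=\int_0^\infty c(e^{-r})\,dr=\sum_iZ_i+e^{-N(1)}\le B+1.\tag{2}$$
Integration by parts also gives
$$\operatorname{val}(c)=\int_0^1c'(y)\ln(1/y)\,dy\ge c'(z+)\,S(z).\tag{3}$$

### 6.1 A law of demand

**Lemma 1.** Let $c$ be an equilibrium tariff for all agents with values $a$. Let $\tilde c$ be an equilibrium tariff for all agents but one, with values $\tilde a$ satisfying $|\ln\tilde a_{il}-\ln a_{il}|\le\varepsilon^{40}$. Then $\sup_y|c(y)-\tilde c(y)|\le\eta$.

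*Proof.* Give the missing agent's units bid $0$ in the second market. For each unit, let $t=\ln\max(b,1)$ and let $\varphi$ be its payment. Define $\tilde t$ and $\tilde\varphi$ likewise. We bound
$$I=\int(\tilde t-t)(\tilde\varphi-\varphi)$$
from both sides, where the integral is over all units.

*Upper bound.* For an agent present in both markets,
$$(\tilde t-t)(\tilde\varphi-\varphi)\le(\ln\tilde b-\ln b)(\tilde\varphi-\varphi).$$
This is an equality if both bids are at least $1$ or both are below $1$. In the remaining cases it holds because a bid below $1$ pays nothing. Her contribution to $I$ is therefore at most
$$\ln(\tilde\beta_i/\beta_i)(\tilde Z_i-Z_i)+\varepsilon^{40}(\tilde Z_i+Z_i).$$
The first term is nonpositive, because a smaller multiplier is below $K$ and so exhausts the budget. The missing agent contributes at most $B\bar p\ln K$. Hence $I\le\varepsilon^{39}(2+\ln K)$.

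*Lower bound.* The decreasing rearrangements of $t$ and $\varphi$ are $\ln\pi(r)$ and $c(e^{-r})\mathbf 1[r<N(1)]$. Both $t$ and $\varphi$ increase with the bid, so rearranging preserves $\int t\varphi$. The same holds for $\int\tilde t\tilde\varphi$. By the Hardy–Littlewood inequality, rearranging can only increase $\int\tilde t\varphi$ and $\int t\tilde\varphi$.

Where $r\ge N(1)$ we have $\ln\tilde\pi-\ln\pi\ge0$, so dropping the indicator can only lower the rearranged integrand. The second market is symmetric. With $D(r)=\tilde c(e^{-r})-c(e^{-r})$, we obtain
$$I\ge\int_0^\infty(\ln\tilde\pi-\ln\pi)\,D\,dr.$$
Now write $\ln\tilde\pi-\ln\pi=(\tilde\pi-\pi)g$, where
$$g(r)=\int_0^1\frac{ds}{(1-s)\pi(r)+s\tilde\pi(r)}.$$
The function $g$ is nondecreasing and at least $1/K$. Also $D'=-(\tilde\pi-\pi)e^{-r}$, and $D$ vanishes for large $r$. Integrating by parts,
$$I\ge-\int_0^\infty e^rg\,(D^2/2)'\,dr\ge\frac12\int_0^\infty D^2\,d(e^rg)\ge\frac1{2K}\int_0^\infty D^2\,dr.$$

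Since $D$ is $K$-Lipschitz, $d=\sup|D|$ satisfies $\int D^2\ge d^3/(3K)$. Thus
$$d^3\le6K^2\varepsilon^{39}(2+\ln K)=O\big(\varepsilon^{17}\ln(1/\varepsilon)\big)\le\eta^3.\qquad∎$$

### 6.2 Feasibility

**Lemma 2.** For all positive nonincreasing inputs, Algorithm 2 returns feasible bundles, and agent $j$'s bundle has mass at most $Bp_j$. Her chosen array maximizes her input utility over her menu.

*Proof.* The choice $y=H_j(\beta a_{jl}\zeta)$ maximizes $\beta a_{jl}y-c_j(y)/\zeta$. This gives optimality when the budget is exhausted, and optimality is clear when $y\equiv1$. Since $c_j(y)\ge y$, the mass is at most $Bp_j$.

Let $x_j$ be her bundle before multiplication by $1-\varepsilon$. Fix an equilibrium $(\beta,H,c)$ for all agents, and put $x_j^*=\mathbb E\,H(\beta_ja_{jl}\zeta)$ on cell $l$. The measure $du\,d\zeta/\varepsilon$ is dominated by the market's measure. Therefore, with $\sigma=\sum_js_j$,
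$$\sum_j\Gamma_{x_j^*}(s_j)\le\int_0^\sigma e^{-r}dr=1-e^{-\sigma}.\tag{4}$$
We claim that
$$\sum_j\int(x_j-x_j^*)^+\le\varepsilon^2.\tag{5}$$

*Agents with $\beta_j=K$.* Let their total share be $P$. Their first cells have measure at least $r=\varepsilon^2P$ and bid at least $K/2$. We have $S(e^{-r})\ge r^2/4$ for $r\le1$. So (2) and (3) give $Kr^2/8\le2B$, and hence $P\le\varepsilon^3/2$. These agents contribute at most $BP\le\varepsilon^2/2$ to (5).

*Agents with $\beta_j<K$.* Let $c^*(b)=\max_y(by-c(y))=\int_0^bH$. On a cell with $\beta_ja_{jl}=b$, the winning probability and the payment per unit of rank are
$$x(b)=\frac{c^*(b)-c^*((1-\varepsilon)b)}{\varepsilon b}\qquad\text{and}\qquad b\,x(b)-\mathbb E\big[c^*(\zeta b)/\zeta\big].$$
Both vanish for $b<1$. By Lemma 1, $|c^*-c_j^*|\le\eta$. So replacing $c$ by $c_j$, with $\beta_j$ fixed, changes these quantities by at most $2\eta/\varepsilon$ and $3\eta/\varepsilon$.

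After this replacement, agent $j$ has at most $3\eta Mp_j/\varepsilon$ of her budget left. Lowering the multiplier lowers her bundle pointwise. Raising it adds no more mass than it adds payment, because the slopes of $c_j$ are at least $1$. Her contribution to (5) is thus at most $5\eta Mp_j/\varepsilon=\varepsilon^2p_j/2$. This proves (5).

By (4) and (5), $\sum_j\Gamma_{x_j}(s_j)\le\min(\sigma,\,1-e^{-\sigma}+\varepsilon^2)$. Use the first bound when $\sigma\le2\varepsilon$ and the second otherwise. In both cases,
$$(1-\varepsilon)\sum_j\Gamma_{x_j}(s_j)\le1-e^{-\sigma}\le1-\prod_j(1-s_j).\qquad∎$$

### 6.3 Individual regret bound

**Lemma 3.** Let $c$ be an equilibrium tariff for all agents, and define the price $\bar c(y)=\max\{c(y),\,yc(\varepsilon)/\varepsilon\}$. If $|c_j-c|\le\eta$, then agent $j$'s menu yields a bundle with true utility at least $(1-10\varepsilon)\Psi_j(\bar c)$.

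*Proof.* By (3), $c(\varepsilon)\le\varepsilon\operatorname{val}(c)/S(\varepsilon)\le2\varepsilon\operatorname{val}(c)$. With (2), this gives
$$\operatorname{val}(\bar c)\le\operatorname{val}(c)+c(\varepsilon)\le(1+4\varepsilon)B.$$
Let $x$ be affordable at $\bar c$. Its mass is at most $2Bp_j$, so $x\le\varepsilon/2$ beyond rank $Mp_j/2$.

Build an array $y$ that does not depend on $\zeta$. On the first cell use $1-\varepsilon$. On every other cell use the value of $(1-\varepsilon)x$ at the cell's left endpoint. Then spread the mass of $(1-\varepsilon)x$ beyond rank $Mp_j$ evenly over the second half of the cells. Mass has only been added or moved to better ranks, so $\int v_jy\ge(1-\varepsilon)V_j(x)$.

On the second half of the cells, $y\le\varepsilon$, and $\bar c$ is linear on $[0,\varepsilon]$. Compare each cell with the preceding one and use $Mp_j\le\varepsilon$. This shows that the cells after the first contribute at most $\operatorname{cost}_{\bar c}(x)$ to $\int c(y)$.

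Since $\operatorname{val}(c)\ge\varepsilon c(1-\varepsilon)$, the first cell contributes at most $2\varepsilon Bp_j$. Replacing $c$ by $c_j$ adds at most $\eta Mp_j\le\varepsilon Bp_j$. Hence $\int c_j(y)\le(1+7\varepsilon)Bp_j$.

By convexity and $\zeta\ge1-\varepsilon$, the array $(1-8\varepsilon)y$ is in the menu. Sorting its cells in decreasing order preserves its cost and does not lower its utility. The resulting bundle has utility at least $(1-\varepsilon)^2(1-8\varepsilon)V_j(x)$. ∎

### 6.4 Approximate Bayesian incentive compatibility

Say that a pricer has the *menu property* if the following holds for every $i$. There is a set of bundles, determined by the other agents' inputs, over which agent $i$'s expected bundle maximizes the integral against her own input.

**Lemma 4.** In either model, suppose the pricer has the menu property and always returns feasible bundles $x_i$ of mass at most $m_i$. Put $E_i=\sqrt{m_iT\ell/\varepsilon}+\ell+\lambda_im_iT$. Then Algorithm 1 is $O(E_i)$-approximately BIC. Under truthful reporting, with probability at least $1-\delta/(2T)$, for all $i$:

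(a) $|\int(\hat v_i-v_i)x|\le2\Lambda\sqrt{m/T_0}$ for every $m$ and every bundle $x$ of mass at most $m$.

(b) Agent $i$'s realized utility is at least $(1-\varepsilon)TV_i(x_i)-O(E_i)$.

The proof is in Appendix A.

**Proof of Theorem 1.** By Lemma 2, Lemma 4 applies with $m_i=Bp_i$. Then $E_i=O(\varepsilon^{-45}\sqrt{p_iT\ell}+\ell)$, which gives the incentive bound.

Let $c$ be an equilibrium tariff for the deterministic inputs $v_i+\lambda_i$. The price in the theorem is $\bar c$. Apply (a) to the bundles $\mathbf 1_{[0,s]}$ with $s\le Mp_i$. This shows that each cell average is estimated within
$$4\Lambda\varepsilon^{-2}\sqrt{M/(p_iT_0)}=\varepsilon^{40}\lambda_i/4.$$
All cell averages of $v_i+\lambda_i$ are at least $\lambda_i$. So the hypothesis of Lemma 1 holds, and $|c_j-c|\le\eta$ for every $j$.

By Lemma 3, optimality of the chosen bundle, and (a),
$$V_j(x_j)\ge(1-10\varepsilon)\Psi_j(\bar c)-O(E_j/T).$$
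Part (b) now gives the regret bound. The failure event adds at most $1$ to the expected regret. ∎

## 7 Limitations and Future Directions

The positive results require small shares, independent values and sealed reports. The exponent $40$ is not optimized, and Theorem 1 should be read as an asymptotic statement. The best relative loss for equal entitlements lies between order $n^{-3}$ and order $n^{-1/40}$, and we have not determined it. We make no claim about running time or collusion.

Theorem 2 concerns price benchmarks. It leaves open whether some weaker combination of fairness and ex ante efficiency is attainable under quotas.

## Appendix A: Proof of Lemma 4

For $N\sim\mathrm{Bin}(t,s)$, we have $\Pr(|\sqrt N-\sqrt{ts}|\ge a)\le2e^{-a^2}$ [21]. Take a union bound over $t\le T$ and $s\in\{1/t,\dots,1\}$, and use monotonicity between grid points. An i.i.d. uniform sequence then passes the test at all times with probability at least $1-\delta/(20nT)$.

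The sequential positions of an i.i.d. sample with random tie-breaking are independent and uniform. So a truthful agent's used ranks are i.i.d. uniform, whether or not she is flagged. Suppose all agents other than $i$ are truthful. Given agent $i$'s information and her used rank $u$, she is then nominated with probability $x_i(u)$. The null set in Border's theorem does not matter, since $u$ always has a conditional density. We drop the index $i$, and write $T_1=T-T_0$.

**Estimation.** A bundle of mass at most $m$ satisfies $x(s)\le\min(1,m/s)\le\sqrt{m/s}$. Hence $|\Gamma_x(s)-\Gamma_x(s')|\le2\sqrt m\,|\sqrt s-\sqrt{s'}|$. Also
$$V(x)=\int_0^1\Gamma_x(\Pr(X>y))\,dy.\tag{6}$$
These two facts give (a) whenever the true ranks of the first phase pass the test.

**Shifts.** Put $f(w)=x(w^2/t)$ on $[0,\sqrt t]$, with $f=1$ to the left and $f=0$ to the right. Then $\int_0^\infty f\le2\sqrt{mt}$. Changing variables gives, for $\kappa>0$,
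$$\int_0^\infty2w[f(w)-f(w+\kappa)]\,dw\le4\kappa\sqrt{mt},\qquad\int_0^\infty2w[f(w-\kappa)-f(w)]\,dw\le\kappa^2+4\kappa\sqrt{mt}.\tag{7}$$

**Truthful utility.** Let $W_t$ be the true ranks in the second phase, with ties resolved by the tags. If both the true and the used ranks always pass the test, then the used rank satisfies $u_t\le(\sqrt{W_t}+\Lambda/\sqrt t)^2$.

Represent the nominations as $\mathbf 1[\xi_t\le x(u_t)]$, with independent uniform $\xi_t$. The value of the nominated items is then at least
$$\sum_tv(W_t)\,\mathbf 1\big[\xi_t\le x\big((\sqrt{W_t}+\Lambda/\sqrt t)^2\big)\big],$$
where $x=0$ beyond $1$. The terms are independent. By (7), their means lie between $V(x)-4\Lambda\sqrt{m/t}$ and $m$. A Chernoff bound shows that the sum is at least $T_1V(x)-O(\sqrt{mT\ell})$ with the required probability.

**Utility of a deviator.** Let $\tau$ be the round of the second phase at whose end she is flagged, or $T_1$ if there is none. For $t\le\tau$, her first $t$ used ranks pass the test with $\Lambda+1$ in place of $\Lambda$. The $j$-th smallest of them therefore satisfies $|\sqrt{tu_{(j)}}-\sqrt j|\le\Lambda+1$.

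Since $t\Gamma_x(k/t)=\int_0^kf(\sqrt y)\,dy$, inequality (7) with $\kappa=\Lambda+2$ gives, for all $k\le t$,
$$\Big|\sum_{j\le k}x(u_{(j)})-t\,\Gamma_x(k/t)\Big|\le E:=O\big(\Lambda^2+\Lambda\sqrt{mT}\big).\tag{8}$$
Let $k_y=\#\{t\le\tau:X_t>y\}$. By (8),
$$\sum_{t\le\tau}X_tx(u_t)\le\int_0^1\tau\,\Gamma_x(k_y/\tau)\,dy+E.$$
Wald's identity gives $\mathbb E k_y=\mathbb E\tau\cdot\Pr(X>y)$. By concavity of $\Gamma_x$ and (6), the right side has expectation at most $\mathbb E\tau\cdot V(x)+E$.

After time $\tau$, she earns $\Gamma_x(1)\,\mathbb EX\le V(x)$ per round in expectation. So her nominated items in this phase have expected value at most $T_1V(x)+E$.

**Quotas.** Before overall round $t$, only $t-1$ items are held. Some agent therefore holds fewer than $p_jt$, and step 4 meets all quotas exactly.

Let $L_t$ count the agent's nominations up to round $t$, and let $\Delta=\max_t|L_t-pt|$. She receives an item without being nominated only while she holds fewer than $pt$. So there are at most $1+\Delta$ such items, and she loses at most $1+2\Delta$ nominated items.

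Under truthful reporting, nominations are i.i.d. Bernoulli$(p)$. The maximal Bernstein inequality then gives $\Delta=O(\sqrt{pT\ell}+\ell)$ with the required probability. This completes (b). Under any strategy, (8) with $k=t$ shows that the conditional nomination probabilities up to round $t$ sum to within $E$ of $pt$. Doob's inequality gives $\mathbb E\Delta=O(E)$.

**Incentives.** Nominations in the first phase ignore reports. Condition on the other agents' values in that phase, and let $V^*$ be the supremum of $V$ over the set in the menu property. Any strategy earns at most $T_1V^*+O(E_i)$ from the second phase. By (a), the truthful expected bundle has utility at least $V^*-4\Lambda\sqrt{m/T_0}-\lambda m$. The lower bound on truthful utility finishes the proof, since the failure events cost $O(1)$. ∎

## Appendix B: Proof of Theorem 2

### B.1 The instances

Shares are $1/n$. Put $q_1=1-9^{-1/n}$ and $q_2=1-81^{-1/n}$. An agent of *type* $\theta\in(0,1)$ has value $1$ at ranks up to $q_1$, value $1-\theta$ at ranks in $(q_1,q_2]$, and value $0$ otherwise. For a bundle $x$, define
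$$A=81n\Gamma_x(q_1)-72,\qquad Z=81n\Gamma_x(q_2)-80,\qquad G=Z-A.$$
Its *gain*, defined as $81n[V(x)-V(x^{1/n})]$, equals $Z-\theta G$. Let $\psi_\theta(c)\ge0$ be the largest affordable gain. Under quotas, $Z\le1$ and $|G|\le81$. So gains and $\psi_\theta$ are $81$-Lipschitz in $\theta$, and $\psi_\theta\le81$.

For an online mechanism, define $A_i,Z_i,G_i$ in the same way from agent $i$'s expected winning frequencies. An item can go to one of a collection of rank classes only if one of them occurs. Hence every set $I$ of $\lambda n$ agents satisfies
$$\sum_iA_i+\sum_{i\in I}G_i\le n\,h(\lambda),\qquad h(\lambda)=9-8\lambda-9^{1-\lambda}.\tag{9}$$
The function $h$ is concave, with $h(0)=h(1)=0$, $h(1/2)=2$ and $|h'|\le12$.

Suppose the mechanism's incentive gap and expected regret are at most $\rho T/(81n)$. Then every gain is at least $\psi_{\theta_i}(c)-\rho$. An agent can also imitate another type and obtain that type's $(Z,G)$. By doing so she improves her gain by at most $\rho$.

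### B.2 Affordable trades

Let $R$ be exponential with mean $1$. Let $Y$ be piecewise linear with $Y(0)=0$, $\mathbb EY(R)=0$ and slopes in $[-1,n-1]$. Put $\sigma(r)=(r+Y(r))/n$. Since $\sigma$ has slopes in $[0,1]$, the formula
$$x(1-e^{-s})=e^s\Pr(\sigma(R)>s)$$
defines a bundle of mass $1/n$. It satisfies
$$\Gamma_x(1-e^{-s})=\mathbb E\min(\sigma(R),s),\qquad D_z(x)=\mathbb E[\sigma(R);\,R\le\ln(1/z)].$$
So its cost is affine in $Y$, and equals the budget at $Y=0$.

Let $r_1=\ln9$ and $r_2=\ln81$. A *trade* consists of a number $Z\in[-2,1]$ and a piecewise linear function $Y$ on $[r_1,r_2]$. We require that $Y$ vanish at both ends and have slopes in $[-1,n-1]$. We also require $|Z-G|\le18$, where $G=81\,\mathbb E[Y(R);\,r_1<R<r_2]$.

Extend $Y$ by $(Z-G)\min(r,r_1-r)/36$ on $[0,r_1]$, and by $-Z(r-r_2)$ beyond $r_2$. Direct integration shows that $\mathbb EY(R)=0$ and that the resulting bundle has coordinates $(Z,G)$. Since cost is affine in the trade:

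> **(T)** If finitely many trades have a positive weighted sum equal to zero, then at every price at least one of them is affordable.

Let $Y_\lambda$ rise from $r_1$ with slope $1/\lambda-1$ and then fall to $r_2$ with slope $-1$. It has $G=h(\lambda)/\lambda$.

### B.3 The possible gains

Fix $\theta_0=1/6$. For $\theta\in[1/5,1/2]$, define
$$f_\lambda(a,b)=(\theta-\theta_0)\lambda-\theta_0(1-\lambda)a-\theta\lambda b,$$
$$g_\lambda(a,b)=(\theta-\theta_0)h(\lambda)-(1-\lambda)a-\lambda b.$$
At every price, $a=\psi_\theta(c)$ and $b=\psi_{\theta_0}(c)$ satisfy
$$\min(f_\lambda,g_\lambda)(a,b)\le0\qquad\text{for all }\lambda\in[1/3,2/3].\tag{10}$$
Otherwise both functions are positive at some $a'>a$, $b'>b$. Put
$$G=\frac{(1-\lambda)a'+\lambda b'}{\lambda(\theta-\theta_0)}\in\Big[0,\frac{h(\lambda)}\lambda\Big],\qquad Z=\frac{\theta_0(1-\lambda)a'+\theta\lambda b'}{\lambda(\theta-\theta_0)}\in[0,1].$$
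A multiple of $Y_\lambda$ gives a trade with these coordinates, and its gain for type $\theta_0$ is $b'$. Multiplying it by $-\lambda/(1-\lambda)$ gives a trade with gain $a'$ for type $\theta$. This contradicts (T).

Now let a set $I_0$ of $n/2$ agents have type $\theta_0$. Let the other agents, forming $I_1$, have types $\theta_i\in[1/5,1/2]$. For a reference type $\theta$, let $L$ be the average of $|\theta_i-\theta|$ over $I_1$. Let $\bar a$ be the average of $Z_i-\theta G_i$ over $I_1$, and $\bar b$ the average gain over $I_0$. Then
$$\tfrac n2(\bar a+\bar b)=(1-\theta)\sum_iZ_i+\theta_0\sum_iA_i+(\theta-\theta_0)\Big(\sum_iA_i+\sum_{I_0}G_i\Big),$$
$$\tfrac n2(\theta_0\bar a+\theta\bar b)=\theta\theta_0\sum_iA_i+\theta_0(1-\theta)\sum_iZ_i+(\theta-\theta_0)\sum_{I_0}Z_i.$$
By (9) and the quota bound $Z_i\le1$, both $f_{1/2}$ and $g_{1/2}$ are nonnegative at $(\bar a,\bar b)$.

Define $a$ and $b$ using this profile's deterministic price. Then $\bar a\ge a-\rho-162L$ and $\bar b\ge b-\rho$, so
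$$f_{1/2}(a,b),\ g_{1/2}(a,b)\ge-(\rho+162L).\tag{11}$$
By (10), one of the two functions is nonpositive at $(a,b)$. Comparing with its value at $(\bar a,\bar b)$ gives $\bar a\le a+3\rho$. Each gain in $I_1$ is at least $a-\rho-81|\theta_i-\theta|$. Consequently,
$$\text{the average of }(\text{gain}_i-a)^+\text{ over }I_1\text{ is at most }4\rho+162L.\tag{12}$$

Suppose first that (10) and (11) hold with zero error. Then $\min(f_\lambda,g_\lambda)$ attains its maximum, $0$, at $\lambda=1/2$. Put $\kappa=(6-3\ln3)(\theta-1/6)>0.09$. There are three cases at $\lambda=1/2$.

- If $f=0<g$, then $\partial_\lambda f=0$. This gives $a=0$ and $\theta>1/4$.
- If $g=0<f$, then $\partial_\lambda g=0$. This gives $a=\kappa>4\theta-1$.
- If $f=g=0$, then $a=4\theta-1$. The derivatives are $2\theta_0a$ and $2(a-\kappa)$. They cannot both be positive, so $a\le\kappa$.

In every case, $(\theta,a)$ avoids the four compact sets
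$$\{\tfrac12\}\times[0.01,81],\quad[0.26,\tfrac12]\times[0.01,0.02],\quad[\tfrac15,0.26]\times[0.06,0.07],\quad\{\tfrac15\}\times[0,0.07].$$
By compactness, it still avoids them whenever $\rho+162L\le t_0$, for an absolute constant $t_0>0$.

### B.4 The forced jump

Start with $\theta=1/2$ and $\theta_i=1/2$ for all $i\in I_1$. Put $\omega=1/32400$, and let $\Delta$ be a small step that divides $0.3$. Repeat the following until $\theta=1/5$.

1. If some $i\in I_1$ has $0<\theta_i-\theta\le\omega$ and gain at most $a+0.005$, change her type to $\theta$.
2. If there is no such agent, lower $\theta$ by $\Delta$.

In a move of the first kind, the agent could have imitated her new type before the change. So the new value of $a$ is at most $a+0.005+81\omega+2\rho$. A move of the second kind changes $a$ by at most $81\Delta$. For small $\rho$ and $\Delta$, no move raises $a$ by more than $0.01$.

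Consider the successive times at which no move of the first kind is available, and let $L_k$ be the value of $L$ at the $k$-th one. By (12) and Markov's inequality, the fraction of $I_1$ with $\theta_i\ne\theta$ is then at most $C(\rho+L_k)$, for an absolute constant $C$. Each of these agents has fallen behind by $\Delta$ since the previous time. Hence
$$L_k\le L_{k-1}+C\Delta(\rho+L_k).$$
For $C\Delta\le1/2$, this gives $L\le\rho e^C+\Delta$ throughout the process. Choose the absolute constants $\Delta$ and $\rho$ so small that $\rho+162L\le t_0$ always holds.

The first set forces $a<0.01$ initially. The second keeps $a<0.01$ while $\theta\ge0.26$. The third then keeps $a<0.06$ until $\theta=1/5$. The process therefore ends in the fourth set, a contradiction. ∎

## Appendix C: Proof of Theorem 3

Let $k=\lceil\sqrt{32/\varepsilon}\rceil$ and $\mathcal Z=\{(j/k)^2,\,1-(j/k)^2:1\le j<k\}$, and put $d=|\mathcal Z|$. The hypothesis gives $\bar p\le\min(k^{-2},\varepsilon/32)$ and $\bar p(1+2\ln(1/\varepsilon))\le1/4$. For a bundle of agent $i$, define
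$$e_z(x)=\frac{D_z(x)-p_iS(z)}{1-z}\in[-p_i,p_i].$$

**Claim 1.** If $\sum_ie_z(x_i)\le\varepsilon/4$ for all $z\in\mathcal Z$, then the bundles $a_ix_i+(1-a_i)p_i$ are feasible for all $a_i\in[0,1-\varepsilon]$.

*Proof.* Since $\Gamma_{x_i}(s)\ge p_is$, it suffices to treat $a_i=1-\varepsilon$. Put $w=\prod(1-s_i)$ and $\Sigma=\sum_i\Gamma_{x_i}(s_i)\le1$. Jensen's inequality gives $\sum_ip_is_i\le1-w^{\bar p}$. So we need
$$(1-\varepsilon)\Sigma+\varepsilon(1-w^{\bar p})\le1-w.$$
This holds for $w\le\varepsilon^2$, because then $w\le\varepsilon w^{\bar p}$.

For $w>\varepsilon^2$, we have $1-w^{\bar p}\le\bar p(1-w)(1+\ln(1/w))\le(1-w)/4$. For every $z\in\mathcal Z\cup\{0,1\}$,
$$\Sigma\le S(z)+z\ln(1/w)+\tfrac\varepsilon4(1-z)\le1-w+\frac{(z-w)^2}w+\tfrac\varepsilon4(1-z).$$
If $w\le1/2$, take the largest $z=(j/k)^2\le w$. Otherwise take the smallest $z=1-(j/k)^2\ge w$. In both cases, $(z-w)^2/w\le8(1-w)/k^2$ and $1-z\le2(1-w)$. Hence $\Sigma\le(1+3\varepsilon/4)(1-w)$, which suffices. ∎

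**The pricer.** A probability vector $\nu$ on $\mathcal Z$ defines the price $c_\nu(y)=\sum_z\nu_z(y-z)^+/(1-z)$. A bundle is affordable at this price exactly when $\nu\cdot e(x)\le0$. Let $x_i(\nu)$ be an affordable bundle that is optimal for agent $i$'s input, selected using that input alone.

Put $Q=\lceil2k^2d/\varepsilon\rceil$. Given $\mu$, form a random vector $\nu(\mu)$ by replacing each cumulative sum $\mu_{\le l}$ with $\lfloor Q\mu_{\le l}+\xi\rfloor/Q$, using one uniform $\xi$. Then $\|\nu(\mu)-\mu\|_1\le d/Q$. Define
$$\bar x_i(\mu)=\mathbb E\,x_i(\nu(\mu)),\qquad \mathcal E(\mu)=\sum_i\mathbb E\,e(x_i(\nu(\mu))),\qquad q(\mu)=\max_z\mathcal E_z(\mu).$$
Define $q_{-i}$ in the same way without agent $i$. Then $|q-q_{-i}|\le\bar p$.

Let $\mathcal P$ be the set of probability vectors with denominator $Q^2$. Define distributions on $\mathcal P$ by $P\propto e^{-\varepsilon q/\bar p}$ and $P_{-i}\propto e^{-\varepsilon q_{-i}/\bar p}$. Their ratio lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$.

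The pricer draws $\mu\sim P$ and gives agent $i$ the bundle $a_i\bar x_i(\mu)+(1-a_i)p_i$, where
$$a_i=(1-\varepsilon)e^{-2\varepsilon}\,\frac{P_{-i}(\mu)}{P(\mu)}\,\mathbf 1\big[q_{-i}(\mu)\le\varepsilon/4-\bar p\big].$$

**Feasibility and the menu property.** If some $a_i>0$, then $q(\mu)\le\varepsilon/4$, and Claim 1 applies by convexity of $e_z$. Otherwise all bundles are constant, and so are feasible.

The weights $P(\mu)a_i(\mu)$ do not depend on agent $i$'s input. Her expected bundle is thus a fixed mixture of the constant bundle and her choices from fixed budget sets. This gives the menu property.

**Regret.** The map $\mathcal E$ is continuous and satisfies $\mu\cdot\mathcal E(\mu)\le d/Q$. Apply Brouwer's theorem to the projection of $\mu+\mathcal E(\mu)$ onto the simplex. The fixed point $\mu^*$ has $q(\mu^*)=\mu^*\cdot\mathcal E(\mu^*)\le d/Q$.

Rounding its cumulative sums to multiples of $Q^{-2}$ changes $\nu(\mu^*)$ with probability at most $d/Q$. So $\min_{\mathcal P}q\le3d/Q\le\varepsilon/16$. Since $\ln|\mathcal P|=O(\varepsilon^{-1/2}\ln(1/\varepsilon))$,
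$$\Pr\big(q(\mu)>3\varepsilon/16\big)\le|\mathcal P|\,e^{-\varepsilon^2/(8\bar p)}\le\delta/2.$$
Outside this event, every $a_i\ge(1-\varepsilon)e^{-4\varepsilon}$.

Every $z\in\mathcal Z$ is at least $\bar p$, so the constant bundle has $e_z=-p_iS(z)/(1-z)\le-p_i/(2k^2)$. If $x$ is affordable at $c_\mu$, then $(1-\varepsilon)x+\varepsilon p_i$ is therefore affordable at every $c_{\nu(\mu)}$. So each agent obtains at least $1-6\varepsilon$ of her best affordable input utility at $c_\mu$. Lemma 4 with $m_i=p_i$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

We use Sections B.1 and B.2, with $\rho=81\gamma/n^3$. Inequality (9), property (T) and the imitation argument hold in both models. Put $\kappa=1/50$ and $\phi(j)=nh(j/n)$.

Consider types $\theta_j\le2\kappa$ with weights $n_j\ge1$. Suppose functions $Y^j$ as in B.2 satisfy $\sum n_jY^j=0$ and $|G_j|\le12$, and that $\Omega=-\sum n_j\theta_jG_j\le24\kappa$. Then at every price,
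$$\sum_jn_j\psi_{\theta_j}\ge\Omega.\tag{13}$$
Otherwise choose $b_j>\psi_{\theta_j}$ with $\sum n_jb_j=\Omega$. The numbers $Z_j=b_j+\theta_jG_j$ lie in $[-1,1]$ and define trades that contradict (T). Being linear, (13) also holds in expectation over a random price.

Let $\tau=\sqrt{n\rho}$ and $g=\phi(2)-\phi(1)$. First give agent 1 type $2\kappa-\tau$, agent 2 type $\kappa$, and all others type $2\kappa$. Apply (13) with the functions $2Y_{2/n}-Y_{1/n}$, $Y_{1/n}$ and $-2Y_{2/n}/(n-2)$, respectively. The total gain is then at least $\kappa\phi(1)+\tau g-n\rho$.

By (9), applied to $\emptyset$, $\{2\}$ and all agents, the total gain is at most $\kappa\phi(1)+\tau G_1$. Hence $G_1\ge g-\tau$.

Now give both agents 1 and 2 type $\kappa$. Either can imitate type $2\kappa-\tau$, whose gain is at least $-\rho$. So their average gain $v$ satisfies
$$v\ge\kappa g-E,\qquad E=13\tau+2\rho.$$
Let $w$ be the average gain of the others. Inequality (9) gives
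$$(n-2)w+2v\le\kappa\phi(2).$$
Inequality (13), with weight $3/2$ on type $\kappa$ and the function $Y_{3/(2n)}$, gives
$$(n-\tfrac32)w+\tfrac32v\ge\kappa\phi(\tfrac32)-n\rho.$$
Eliminating $w$ and $v$,
$$\kappa\Big[\phi(\tfrac32)-\frac{\phi(1)+\phi(2)}2-\frac{2\phi(1)-\phi(2)}{2n-4}\Big]\le n\rho+E.$$
Since $4.8/n\le-\phi''\le44/n$, the left side is at least $0.3\kappa/n$ for $n\ge100$. The right side is $O(\sqrt\gamma/n)$, a contradiction for small $\gamma$. ∎
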